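# FAILURE OF THE MAXIMUM PRINCIPLE FOR PARABOLIC CONTROL PROBLEMS IN MEASURE SPACES

Claude

*Autonomous unpublished manuscript*

In the elliptic tracking problem with measure-valued controls, a bounded target has a bounded optimal state. We show that this fails for the heat equation with controls in $L^2(I,\mathcal M(\Omega))$ in two and three space dimensions, and we determine what replaces it. For bounded target and initial value, the spatial supremum of the optimal state is in weak $L^1$ with respect to time, the state has finite energy, and the mass of the control has bounded variation. A single continuous target shows that the weak $L^1$ bound is attained, that the state need not lie in $L^1(I,L^\infty(\Omega))$ or in any $L^1(I,W^{1,p}(\Omega))$ with $p>2$, and that the mass need not be absolutely continuous. For bounded data, a concave modulus of continuity in time of the target guarantees a bounded optimal state if and only if it satisfies the Dini condition.

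## 1 INTRODUCTION

We study the regularity of the solution to

$$\text{(P)}\qquad \min_{u\in L^2(I,\mathcal M(\Omega))} J(u)=\frac12\|y-y_d\|^2_{L^2(\Omega_T)}+\alpha\|u\|_{L^2(\mathcal M)},$$

where $I=[0,T]$, $\alpha>0$, and the state $y$ is determined by

$$\begin{cases}\partial_ty-\Delta y=u&\text{in }\Omega_T=\Omega\times(0,T),\\ y=0&\text{on }\Gamma\times(0,T),\\ y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.1}$$

Throughout, $n\in\{2,3\}$, and the bounded domain $\Omega\subset\mathbb R^n$ is convex or its boundary $\Gamma$ is of class $C^{1,1}$. Controls are weakly-$*$ measurable functions of time with values in the space $\mathcal M(\Omega)$ of finite signed Borel measures. The problem was introduced in [Casas, Clason, and Kunisch 2013]. It is shown there that (P) has a unique solution $\bar u$, whose state we denote by $\bar y$, and that all states belong to $L^2(I,W_0^{1,p}(\Omega))$ for $p<\frac n{n-1}$.

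We ask how far this regularity can be improved for the optimal state when the data are bounded. For the Poisson equation, [Pieper and Vexler 2013] proved that $\bar y\in H_0^1(\Omega)$ and that the maximum principle $\|\bar y\|_\infty\le\|y_d\|_\infty$ holds. Only the first property carries over to (P). For bounded $y_d$ and $y_0$ we prove that

$$\bar y\in L^2(I,H_0^1(\Omega))\quad\text{and}\quad |\{t\in I:\|\bar y(t)\|_\infty>L\}|\le \frac CL\quad\forall L>0.$$

Our main result, Theorem 5.1, provides for $y_0=0$ and any $\Omega$, $T$ and $\alpha$ a target $y_d\in C(\bar\Omega_T)$ and a constant $\kappa>0$ with

$$|\{t\in I:\|\bar y(t)\|_\infty>L\}|\ge\frac\kappa L\quad\text{for all large }L.$$

Thus the spatial supremum of the optimal state is not even integrable in time. The same example excludes every Sobolev exponent $p>2$. We also obtain the sharp bound for the spatial distribution of $\bar y(t)$ in terms of the modulus of continuity in time of a bounded target.

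The cause can be seen from a formal computation. The positive part of $\bar u(t)$ is located where the adjoint state $\bar\varphi(t)$ takes its minimum $-c(t)$, with $c(t)=\|\bar\varphi(t)\|_\infty$. At these points the adjoint equation yields only $\bar y\le y_d+c'(t)$. The function $c$ is an unknown of the problem, proportional to the mass $\|\bar u(t)\|_{\mathcal M}$. For bounded data its derivative turns out to be a measure, and this measure can have a singular part.

We briefly review earlier work. The elliptic boundedness result was extended to semilinear equations in [Casas and Kunisch 2014] and to transport costs in [Meyer and Wachsmuth 2025]. Parabolic problems in other measure spaces are studied in [Kunisch et al. 2014; Casas and Kunisch 2016]. By duality, (P) is related to problems with state constraints, for which [Christof and Vexler 2021] obtain improved regularity when the prescribed bound is compatible with the differential operator. Here the bound $c$ is not prescribed. We know of no earlier supremum estimate or counterexample for (P) with bounded data. Two of our tools are borrowed. The use of the sign of the Laplacian at contact points, combined with potential theory, comes from the biharmonic obstacle problem [Frehse 1973; Caffarelli and Friedman 1979]. The function $c$ in our main example is modeled on the singular measures of [Kahane 1969], and we build it by iterated oscillations, in the spirit of [Conti et al. 2005] and of convex integration.

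Section 2 collects the facts we need about the heat semigroup and the optimality system. The upper bounds are proved in section 3. Section 4 gives a method for producing targets whose optimal state has prescribed singularities, and section 5 uses it to prove the lower bounds.

## 2 HEAT SEMIGROUP AND OPTIMALITY CONDITIONS

### 2.1 HEAT SEMIGROUP

Let $G_t(x)=(4\pi t)^{-n/2}e^{-|x|^2/4t}$. We denote by $P_t$ the Dirichlet heat semigroup of $\Omega$, by $p_t$ its kernel, and we set $d(x)=\operatorname{dist}(x,\Gamma)$. For $0<t\le T^*:=10(\operatorname{diam}\Omega)^2+20T$ we have the standard estimates

$$0\le p_t(x,\xi)\le G_t(x-\xi)\le Ct^{-3/2},\qquad G_t(x-\xi)-p_t(x,\xi)\le Ct^{-3/2}e^{-d(x)^2/4t},\tag{2.1}$$

$$\|P_tf\|_\infty\le\|f\|_\infty,\qquad t^{1/2}\|\nabla P_tf\|_\infty+t\|\partial_tP_tf\|_\infty\le C\|f\|_\infty.\tag{2.2}$$

The last bound in (2.1) follows from the maximum principle if $t\le d(x)^2/2n$, and from the first bound otherwise. The gradient estimate follows from interior estimates and the barrier bound $P_t1\le Cd/\sqrt t$, which holds because $\Omega$ satisfies a uniform exterior ball condition. For the time derivative see [Ouhabaz 2005, Chapter 6].

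We always use the representative $y\in C(I,L^1(\Omega))$ of the state and the adjoint state $\varphi$ given by

$$y(t)=P_ty_0+\int_0^tP_{t-s}u(s)\,ds,\qquad \varphi(t)=\int_t^TP_{r-t}(y-y_d)(r)\,dr.\tag{2.3}$$

The latter solves $-\partial_t\varphi-\Delta\varphi=y-y_d$ with zero boundary and final values. Its norm in $L^2(I,H^2(\Omega))\cap L^\infty(I,H_0^1(\Omega))$ is at most $C\|y-y_d\|_{L^2(\Omega_T)}$.

### 2.2 OPTIMALITY CONDITIONS

**Lemma 2.1.** *Let $u\ne0$ be a control with adjoint state $\varphi$, and set $c(t)=\|\varphi(t)\|_\infty$. Then $u$ solves* (P) *if and only if $\|c\|_{L^2(I)}=\alpha$ and there is $\lambda>0$ such that, for almost every $t$,*

$$\|u(t)\|_{\mathcal M}=\lambda c(t),\qquad u^\pm(t)\text{ is concentrated on }\{x:\varphi(x,t)=\mp c(t)\}.\tag{2.4}$$

*Proof.* By [Casas, Clason, and Kunisch 2013, Theorem 3.2] and convexity, optimality is equivalent to $\|c\|_{L^2(I)}=\alpha$ together with $-\int_I\langle u,\varphi\rangle\,dt=\alpha\|u\|_{L^2(\mathcal M)}$. This means that equality holds throughout

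$$-\int_I\langle u(t),\varphi(t)\rangle\,dt\le\int_I\|u(t)\|_{\mathcal M}\,c(t)\,dt\le\|u\|_{L^2(\mathcal M)}\|c\|_{L^2(I)},$$

which is (2.4). □

## 3 REGULARITY OF THE OPTIMAL STATE

In this section we assume that $\|y_d\|_\infty+\|y_0\|_\infty\le M$. All constants depend only on $\Omega$, $T$, $\alpha$ and $M$.

A *modulus* is a nondecreasing concave function $\omega:(0,\infty)\to(0,\infty)$. We say that $y_d$ has *time modulus* $\omega$ if $\|y_d(t)-y_d(s)\|_\infty\le\omega(|t-s|)$ for $s\neq t$. We do not require $\omega(0+)=0$, so $\omega\equiv2M$ is always admissible. We set

$$\ell_\omega(\theta)=1+\int_0^T\frac{\omega(r)}{r+\theta}\,dr,\qquad m(t)=\|\bar u(t)\|_{\mathcal M}.$$

**Theorem 3.1.** *Let $\|y_d\|_\infty+\|y_0\|_\infty\le M$. Then the following statements hold.*

*(i) $\|\bar y\|_{L^2(I,H_0^1(\Omega))}\le C$.*

*(ii) If $y_d$ has time modulus $\omega$, then*

$$|\{x\in\Omega:|\bar y(x,t)|>C\ell_\omega(\theta)\}|\le\theta\qquad\forall t\in I,\ 0<\theta\le T.\tag{3.1}$$

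*In particular, $\sup_t\int_\Omega e^{|\bar y(x,t)|/C}dx\le C$, and $\bar y$ is bounded if $\int_0^T\omega(r)r^{-1}dr<\infty$.*

*(iii) The function $m$ has a continuous representative, and $m(t)+Ct$ is nondecreasing.*

*(iv) For every $L>0$,*

$$|\{t\in I:\|\bar y(t)\|_\infty>L\}|\le C/L.\tag{3.2}$$

*If $m$ is absolutely continuous, the left hand side is $o(1/L)$ as $L\to\infty$.*

The case $\bar u=0$ is trivial, so we assume $\bar u\ne0$. Let $\bar\varphi$, $c$ and $\lambda$ be as in Lemma 2.1. From $J(\bar u)\le J(0)$ we get $\lambda\le C$ and $\|\bar y-y_d\|_{L^2(\Omega_T)}\le C$. Agmon's inequality $\|f\|_\infty^2\le C\|f\|_{H^1}\|f\|_{H^2}$ then gives $\|m\|_{L^4(I)}=\lambda\|c\|_{L^4(I)}\le C$. By (2.1), (2.3) and Hölder's inequality,

$$\|P_\theta\bar y(t)\|_\infty\le M+C\int_0^t\frac{m(s)\,ds}{(t-s+\theta)^{3/2}}\le C\theta^{-3/4},\qquad 0<\theta\le T.\tag{3.3}$$

### 3.1 POTENTIALS OF THE OPTIMAL CONTROL

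**Lemma 3.2.** *Let $(a,b)=(\frac12,\frac14)$ or $(a,b)=(1,\frac34)$. If $\|P_\theta\bar y(t)\|_\infty\le C\theta^{b-1}$ for all $t\in I$ and $0<\theta\le T$, then*

$$|\bar\varphi(x,t)-\bar\varphi(\xi,s)|\le C_0\big(|x-\xi|^a+|t-s|^b\big)\quad\text{on }\bar\Omega_T.\tag{3.4}$$

*Proof.* Let $F=\bar y-y_d$. By (2.2) and the semigroup property,

$$\|P_rF(t)\|_\infty+r^{1/2}\|\nabla P_rF(t)\|_\infty+r\|\partial_rP_rF(t)\|_\infty\le Cr^{b-1}.$$

We extend $P_rF(t)$ by zero outside $\Omega$ and use (2.3). A spatial increment of length $h$ changes $\bar\varphi$ by at most $C\int_0^Tr^{b-1}\min(1,hr^{-1/2})\,dr\le Ch^a$. A temporal increment changes it by at most $C\int_0^Tr^{b-1}\min(1,h/r)\,dr\le Ch^b$. □

By (3.3), the estimate (3.4) holds with $(a,b)=(\frac12,\frac14)$. In particular, $c$ is continuous, $c(T)=0$, and $m=\lambda c\le C$. The measures $\bar u^\pm(t)\,dt$ are concentrated on the contact sets

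$$K^\pm=\{(x,t)\in\Omega\times I:\bar\varphi(x,t)=\mp c(t)\ne0\}.$$

We introduce the potentials

$$V^\pm_\theta(x,t)=\int_0^T\big(G_{|t-s|+\theta}*\bar u^\pm(s)\big)(x)\,ds,$$

which satisfy $|P_\theta\bar y(t)|\le M+V_\theta^+(t)+V_\theta^-(t)$. Changing the sign of the data exchanges the two superscripts, so we treat only the positive part.

The next lemma shows that at a point of $K^+$, the negative sources and the boundary have little influence.

**Lemma 3.3.** *Assume* (3.4) *and let $(x,t)\in K^+$. There is a function $e(\rho)\ge\rho^{b-3/2}$ such that, for almost every $s\in I$ and all $|t-s|\le\rho\le T^*$,*

$$\big|(P_\rho\bar u(s))(x)-(G_\rho*\bar u^+(s))(x)\big|\le Ce(\rho).\tag{3.5}$$

*Moreover, $\int_r^{T^*}e\,d\rho\le Cr^{-1/4}$ if $b=\frac14$, and $\int_0^{T^*}e\,d\rho\le C$ if $b=\frac34$.*

*Proof.* We take

$$e(\rho)=\rho^{-3/2}\Big(\rho^b+c(t)\exp\Big(-\frac{(c(t)/2C_0)^{2/a}}{4\rho}\Big)\Big).$$

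By (3.4), $c(s)\le c(t)+C_0\rho^b$. If $c(t)\le2C_0\rho^b$, both terms on the left of (3.5) are bounded by $C\rho^{b-3/2}$.

Otherwise $m(s)\le2\lambda c(t)$. Since $\bar\varphi$ vanishes on $\Gamma$, we have $c(t)\le C_0d(x)^a$. For $(\xi,s)\in K^-$ we have

$$c(t)\le\bar\varphi(\xi,s)-\bar\varphi(x,t)\le C_0|x-\xi|^a+c(t)/2.$$

Hence $d(x)$ and $|x-\xi|$ are both at least $(c(t)/2C_0)^{1/a}$. The left hand side of (3.5) equals

$$\int\big(G_\rho(x-\xi)-p_\rho(x,\xi)\big)\,d\bar u^+(s)(\xi)+\int p_\rho(x,\xi)\,d\bar u^-(s)(\xi),$$

so (3.5) follows from (2.1).

If $b=\frac14$, then $e(\rho)\le C\rho^{-5/4}$. If $b=\frac34$, the first term of $e$ is integrable on $(0,T^*)$. The integral of the second over $(0,\infty)$ is finite and, by scaling, independent of $c(t)$. □

Estimates on $K^+$ can be transferred to arbitrary points as follows.

**Lemma 3.4.** *Let $K^+\ne\emptyset$, $(x_0,t_0)\in\Omega\times I$ and $0<\theta\le T$. There exist $\delta\in[\theta,(\operatorname{diam}\Omega)^2+2T]$ and $(x,t)\in K^+$ with $|t-t_0|\le\delta$ such that*

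$$G_\tau(x_0-\xi)\le CG_\rho(x-\xi)\tag{3.6}$$

*whenever $(\xi,s)\in K^+$, $\tau=|t_0-s|+\theta$ and $2\delta\le\rho-\tau\le9\delta$. In particular,*

$$V_\theta^+(x_0,t_0)\le CV_r^+(x,t)\quad\text{for }4\delta\le r\le8\delta.\tag{3.7}$$

*Proof.* Set $\delta=\theta+\inf_{(\xi,s)\in K^+}(|x_0-\xi|^2+|t_0-s|)$, and choose $(x,t)\in K^+$ with $|x_0-x|^2+|t_0-t|\le\delta$. With $z=x_0-\xi$ we have $|z|^2+\tau\ge\delta$. The Cauchy–Schwarz inequality gives

$$\frac{|x-\xi|^2}\rho\le\frac{|z|^2}{\tau+\delta}+\frac{|x-x_0|^2}\delta\le\frac{|z|^2}{\tau+\delta}+1,$$

and therefore

$$\frac{G_\tau(z)}{G_\rho(x-\xi)}\le C\Big(1+\frac\delta\tau\Big)^{n/2}\exp\Big(-\frac{|z|^2\delta}{4\tau(\tau+\delta)}\Big).$$

This is bounded if $\tau\ge\delta/2$. If $\tau<\delta/2$, then $|z|^2\ge\delta/2$ and the exponential is at most $e^{-\delta/12\tau}$, so the quotient is again bounded. Taking $\rho=|t-s|+r$ gives (3.7). □

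**Proposition 3.5.** *The estimate* (3.4) *holds with $(a,b)=(1,\frac34)$. If $y_d$ has time modulus $\omega$, then $V_\theta^\pm\le C\ell_\omega(\theta)$ on $\Omega\times I$ for $0<\theta\le T$.*

*Proof.* By (2.3) and Fubini's theorem, $\bar\varphi=\varphi_u-\varphi_d$ with

$$\varphi_u(t)=\frac12\int_0^T\int_{|t-s|}^{2T-t-s}P_\rho\bar u(s)\,d\rho\,ds,$$

$$\varphi_d(t)=\int_0^{T-t}P_r\big(y_d(t+r)-y_d(t)\big)dr+\int_0^{T-t}P_ry_d(t)\,dr-\frac12\int_t^{2T-t}P_ry_0\,dr.$$

The integrals converge absolutely at every point, since $m$ is bounded. We apply $1-P_h$ and use

$$(1-P_h)\int_{r_1}^{r_2}P_rf\,dr=\int_0^h(P_{r_1+r}-P_{r_2+r})f\,dr,\qquad\|(1-P_h)P_rf\|_\infty\le\frac{Ch}{r+h}\|f\|_\infty.$$

This yields $\|(1-P_h)\varphi_d(t)\|_\infty\le Ch\ell_\omega(h)$.

We may assume that $K^+\ne\emptyset$. Given $(x_0,t_0)$ and $\theta$, take $\delta$ and $(x,t)$ from Lemma 3.4 and set $h=8\delta$. Since $\bar\varphi(x,t)=-\|\bar\varphi(t)\|_\infty$, we have $((1-P_h)\bar\varphi(t))(x)\le0$. Consequently

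$$\int_0^h\int_0^T\big((P_{|t-s|+r}-P_{2T-t-s+r})\bar u(s)\big)(x)\,ds\,dr\le Ch\ell_\omega(h).$$

We apply (3.5) to the first term. In the second term, $\rho=2T-t-s+r\ge T-s$. As $c(T)=0$, this gives $m(s)\le C\rho^b$, so this term is bounded by $C\rho^{b-3/2}\le Ce(\rho)$. With (3.7) we obtain

$$V_\theta^+(x_0,t_0)\le\frac Ch\int_0^hV_r^+(x,t)\,dr\le C\ell_\omega(\theta)+\frac Ch\int_0^h\int_r^{T^*}e(\rho)\,d\rho\,dr.\tag{3.8}$$

We use (3.8) twice. With $b=\frac14$ and $\omega\equiv2M$ it gives $V_\theta^\pm\le C\theta^{-1/4}$, and hence $\|P_\theta\bar y(t)\|_\infty\le C\theta^{-1/4}$. Lemma 3.2 now yields (3.4) with $b=\frac34$. For this value of $b$ the last term of (3.8) is bounded by $C$. □

### 3.2 PROOF OF THEOREM 3.1

*Proof of (i).* Set $z(t)=\bar y(t)-P_ty_0$ and $f(t)=y_d(t)-P_ty_0$, and extend $\bar u$ and $z$ by zero to $t<0$. The control $P_\theta\bar u(t-\theta)$ has no larger norm than $\bar u$. Its state is $P_ty_0+z_\theta(t)$, where $z_\theta(t)=P_\theta z(t-\theta)$. The variational inequality for $\bar u$ therefore gives $(z-f,z-z_\theta)\le0$ in $L^2(\Omega_T)$.

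Since $z(t)-z_\theta(t)=\int_{t-\theta}^tP_{t-s}\bar u(s)\,ds$, we have $\|z-z_\theta\|_{L^1(\Omega_T)}\le\theta\|m\|_{L^1(I)}$. Also $(z,z_\theta)\le\|P_{\theta/2}z\|^2_{L^2(\Omega_T)}$ by the Cauchy–Schwarz inequality. Thus

$$(z,(1-P_\theta)z)\le(z,z-z_\theta)\le(f,z-z_\theta)\le\theta M\|m\|_{L^1(I)}.$$

We divide by $\theta$ and let $\theta\to0$. The spectral theorem gives $z\in L^2(I,H_0^1(\Omega))$ with $\|\nabla z\|^2_{L^2(\Omega_T)}\le M\|m\|_{L^1(I)}$. The standard energy estimate for $P_ty_0$ completes the proof.

*Proof of (ii).* The part of the integral for $\bar y(t)$ in (2.3) with $t-s<\theta$ has $L^1(\Omega)$ norm at most $C\theta$. Its absolute value therefore exceeds $C$ on a set of measure at most $\theta$. For $t-s\ge\theta$ we have $G_{t-s}\le2^{n/2}G_{t-s+\theta}$. Hence the rest of $\bar y(t)$ is bounded by $M+2^{n/2}(V_\theta^++V_\theta^-)\le C\ell_\omega(\theta)$, which proves (3.1). The two consequences follow by taking $\omega\equiv2M$ and by letting $\theta\to0$, respectively.

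*Proof of (iii).* Let $(x,t)\in K^+$ and $0<h\le T-t$. By (2.3),

$$\int_0^h\big(P_r(\bar y-y_d)(t+r)\big)(x)\,dr=\bar\varphi(x,t)-(P_h\bar\varphi(t+h))(x)\le c(t+h)-c(t).$$

We insert the formula for $\bar y(t+r)$. For $s\le t+r$ we have $t+2r-s\ge|t-s|$, so Lemma 3.3 applies with $b=\frac34$. It gives

$$0\le\int_0^h\int_0^{t+r}\big(G_{t+2r-s}*\bar u^+(s)\big)(x)\,ds\,dr\le c(t+h)-c(t)+C_1h.\tag{3.9}$$

If $c(t)>0$, then $K^+$ or $K^-$ contains a point at time $t$, so the right hand side is nonnegative. This is also true if $c(t)=0$. Hence $c(t)+C_1t$ is nondecreasing, and (iii) follows from $m=\lambda c$.

*Proof of (iv).* Let $\mu$ be the Stieltjes measure of $c(t)+C_1t$ on $I$. Then $\mu(I)\le C_1T$. We claim that

$$\|\bar y(t_0)\|_\infty\le C\big(1+\mu^*(t_0)\big),\qquad\mu^*(t_0):=\sup_{h>0}\frac{\mu([t_0-h,t_0+h])}{2h}.\tag{3.10}$$

Since $P_\theta\bar y(t_0)\to\bar y(t_0)$ in $L^1(\Omega)$ as $\theta\to0$, it suffices to prove this bound for

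$$Y=\int_0^{t_0}\big(G_{t_0-s+\theta}*\bar u^+(s)\big)(x_0)\,ds,$$

uniformly in $x_0$ and $\theta$. If $K^+=\emptyset$, then $Y=0$. Otherwise take $\delta$ and $(x,t)$ from Lemma 3.4.

*Case 1: $t+4\delta\le T$.* For $r\in[2\delta,4\delta]$ and $s\le t_0$ we have $s\le t+r$, and $\rho=t+2r-s$ is admissible in (3.6). Hence (3.9) with $h=4\delta$ yields $2\delta Y\le C\mu([t,t+4\delta])\le C\delta\mu^*(t_0)$.

*Case 2: $t+4\delta>T$.* Then $m(s)\le C(T-s)^{3/4}\le C(|t-s|+4\delta)^{3/4}$. By (3.7),

$$Y\le CV_{4\delta}^+(x,t)\le C\int_0^T|t-s|^{-3/4}ds\le C.$$

This proves (3.10), and the Hardy–Littlewood inequality $|\{\mu^*>L\}|\le C\mu(I)/L$ gives (3.2). If $m$ is absolutely continuous, then $\mu$ has a density $g$, and $L|\{\mu^*>L\}|\le C\int_{\{g>L/2\}}g\,dt\to0$. □

## 4 TARGETS WITH PRESCRIBED OPTIMAL STATE

From now on $y_0=0$, and constants may depend on the objects being constructed. Translations and parabolic dilations preserve the form of (P) and change $\alpha$ by a factor. Multiplying $y_d$ and $\alpha$ by the same positive number multiplies $\bar u$ and $\bar y$ by that number. We may therefore move the origin of space and time and assume that

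$$[-4,4]^{n+1}\subset\Omega\times I,$$

and it suffices to construct each example for one value of $\alpha$. If $n=2$, all factors and conditions involving $x_3$ are to be omitted. We write $\Lambda=\partial_t+\Delta$.

A *density* is a measurable function $\nu(x_2,t)\ge0$ that vanishes outside $[-1,1]^2$ and satisfies $[\nu]:=\sup_t\|\nu(\cdot,t)\|_{L^1}<\infty$. It defines a control on the hyperplane $x_1=0$, namely

$$u_\nu(t)=\delta_0(dx_1)\otimes\nu(x_2,t)\,dx_2\otimes\mathbf 1_{(-1/2,1/2)}(x_3)\,dx_3.$$

Let $g_s$ be the one-dimensional heat kernel and $\chi_s=g_s*\mathbf 1_{(-1/2,1/2)}\le1$. The heat potential of $u_\nu$ in $\mathbb R^{n+1}$ is

$$v_\nu(x,t)=\int_0^\infty g_s(x_1)\,\big(g_s*\nu(\cdot,t-s)\big)(x_2)\,\chi_s(x_3)\,ds.\tag{4.1}$$

It is smooth off the support of $u_\nu$ and satisfies $v_\nu\le C[\nu]\log(2+1/|x_1|)$. Hence $x_1^2v_\nu$ is continuous, with value zero on $x_1=0$.

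**Lemma 4.1.** *In the sense of distributions, $\Lambda(\frac12x_1^2v_\nu)=v_\nu+R_\nu$. The map $\nu\mapsto R_\nu$ is linear, commutes with translations in time, and satisfies, also for signed $\nu$,*

$$|R_\nu(x,t)|\le C\min\big([\nu],\,|x_1|\,\|\nu\|_\infty\big).\tag{4.2}$$

*If $\nu$ is bounded, then $R_\nu$ is continuous.*

*Proof.* Extend $G$ by zero to $t\le0$. Since $u_\nu$ is supported on $x_1=0$, we have $\frac12x_1^2v_\nu=(\frac12x_1^2G)*u_\nu$, with convolution in space and time. For $t>0$,

$$\Lambda(\tfrac12x_1^2G)=G+H,\qquad H=2x_1\partial_1G+x_1^2\partial_tG,\qquad|H_t|\le Cx_1^2t^{-1}G_{2t}.$$

The identity holds on $\mathbb R^{n+1}$ in the sense of distributions, because $\|x_1^2G_t\|_{L^1}\to0$ as $t\to0$ and $\|H_t\|_{L^1}\le C$. The function $R_\nu=H*u_\nu$ is smooth for $x_1\ne0$, and

$$|R_\nu|\le C\int_0^\infty x_1^2s^{-3/2}e^{-x_1^2/8s}\min\big(s^{-1/2}[\nu],\|\nu\|_\infty\big)\,ds.$$

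This gives (4.2), and with it the continuity at $x_1=0$ for bounded $\nu$. □

**Proposition 4.2.** *Let $\nu$ be a density. Let $\psi(x_1,t)$ be continuous, vanish outside $[-1,1]^2$, and satisfy $\Lambda\psi\in L^\infty$. Let $\beta(x_2,t)$ be smooth, with $\beta\nu=0$ and $\beta=0$ for $x_2\le0$. Assume that, for some constant $B$,*

$$w:=\psi(x_1,t)-\psi(0,t)+\beta(x_2,t)+\tfrac12x_1^2(B-v_\nu)\ge0.\tag{4.3}$$

*Then there are $\alpha>0$ and $y_d\in L^\infty(\Omega_T)$ for which $\bar y-v_\nu$ is bounded. Moreover:*

*(i) If $\Lambda\psi$ is continuous and $\nu$ is a limit of continuous densities with respect to $[\cdot]$, then $y_d\in C(\bar\Omega_T)$.*

*(ii) If $\psi$ and $\Lambda\psi$ have time modulus $C\omega$ and $\|\nu(\cdot,t)-\nu(\cdot,s)\|_{L^1}\le C\omega(|t-s|)$, then $y_d$ has time modulus $C'\omega$.*

*Proof.* Take $\zeta_0\in C_c^\infty((-3,3))$ with $0\le\zeta_0\le1$ and $\zeta_0=1$ on $[-2,2]$, and set $\zeta(x,t)=\zeta_0(t)\prod_i\zeta_0(x_i)$. Choose a constant $A$ with $A\ge1+w+|\psi(0,t)|$ on $[-3,3]^{n+1}$. Define

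$$\varphi=\zeta\,\big(w+\psi(0,t)-A\big),\qquad c(t)=\zeta_0(t)\big(A-\psi(0,t)\big).$$

By (4.3), $-c(t)\le\varphi\le0$. The lower bound is attained wherever $x\in[-1,1]^n$, $x_1=0$ and $\beta=0$. Thus $c(t)=\|\varphi(t)\|_\infty$.

Let $u_*$ be the uniform probability measure on $\{0\}\times(-1,0)\times(-\frac12,\frac12)$. We set

$$\lambda=1+[\nu],\qquad m_*(t)=\lambda c(t)-\|\nu(\cdot,t)\|_{L^1},\qquad u=u_\nu+m_*u_*.$$

Since $c\ge1$ on $[-1,1]$, we have $m_*\ge0$. Hence $u$ and $\varphi$ satisfy (2.4). Let $y$ be the state of $u$, and define

$$y_d=y+\Lambda\varphi,\qquad\alpha=\|c\|_{L^2(I)}.$$

To examine $y_d$, we write $y=v_\nu-z+y_*$. Here $z$ solves the homogeneous heat equation with boundary values $v_\nu$ and zero initial value. These boundary values are smooth and vanish for $t\le-1$. So $z$ is continuous on $\bar\Omega_T$ and, by the maximum principle, Lipschitz in time. The last term is

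$$y_*(t)=\int_0^\infty m_*(t-s)P_su_*\,ds,\qquad\text{with }\|P_su_*\|_\infty\le Cs^{-1/2}.$$

It is bounded, and it inherits continuity and, up to a constant factor, any time modulus from $m_*$.

The function $v_\nu$ is smooth outside $[-1,1]^{n+1}$, and $\partial_1\zeta=0$ near the support of $\psi$. Lemma 4.1 therefore gives

$$y_d=\zeta\Lambda\psi+\psi\Lambda\zeta-\zeta R_\nu+y_*-z+f,\qquad f\in C^\infty(\mathbb R^{n+1}).\tag{4.4}$$

The unbounded term $\zeta v_\nu$ has canceled, and $y_d\in L^\infty(\Omega_T)$. The function $\varphi$ has compact support in $\Omega_T$ and satisfies $-\Lambda\varphi=y-y_d\in L^2(\Omega_T)$, so it is the adjoint state of $u$. By Lemma 2.1, $u$ is optimal.

Statements (i) and (ii) follow term by term from (4.4). For $R_\nu$ we apply (4.2) to differences of densities, respectively to $\nu(\cdot,\cdot+h)-\nu$. The Lipschitz terms are covered because $\omega(h)\ge h\,\omega(T)/T$ for $h\le T$. □

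## 5 LOWER BOUNDS

### 5.1 SHARPNESS OF THE WEAK TYPE ESTIMATE

**Theorem 5.1.** *Let $n\in\{2,3\}$ and $y_0=0$. For every $\Omega$, $T$ and $\alpha$ as in section 1 there exist $y_d\in C(\bar\Omega_T)$ and $\kappa>0$ such that*

$$|\{t\in I:\|\bar y(t)\|_\infty>L\}|\ge\kappa/L\quad\text{for all sufficiently large }L.\tag{5.1}$$

*The optimal state belongs neither to $L^1(I,L^\infty(\Omega))$ nor to $L^1(I,W^{1,p}(\Omega))$ for any $p>2$. The mass $t\mapsto\|\bar u(t)\|_{\mathcal M}$ is continuous and of bounded variation, but not absolutely continuous.*

By (4.3), the state may be as large as $\partial_1^2\psi$. We first show how to make $\partial_1^2\psi$ large while $\Lambda\psi$ stays small. We then construct sources of small mass that raise the state to this level.

For $\phi\in C_c^\infty((-1,1)\times(0,1))$, an open set $O\subset(0,1)$ and $N\in\mathbb N$, let

$$\phi_{O,N}(x_1,t)=\sum_{j:\ [j/N,(j+1)/N]\subset O}N^{-1}\phi\big(\sqrt Nx_1,Nt-j\big).$$

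The summands have disjoint supports in $\{|x_1|<N^{-1/2}\}\times O$, and the scaling preserves the values of $\Lambda\phi$ and $\partial_1^2\phi$. The total length of the intervals in the sum tends to $|O|$ as $N\to\infty$.

**Lemma 5.2.** *For $0<\varepsilon<\frac14$ there exists $\phi\in C_c^\infty((-1,1)\times(0,1))$, even in $x_1$, with*

$$|\Lambda\phi|<\varepsilon,\qquad\partial_1^2\phi>-1,\qquad|\{t:\partial_1^2\phi(0,t)>1\}|>\tfrac12-2\varepsilon.$$

*Proof.* Let $\phi^0=\eta(x_1)\big(\frac12x_1^2q'(t)-q(t)\big)$, where $\eta\in C_c^\infty((-1,1))$ is even and equal to one near zero, and $0\ne q\in C_c^\infty((0,1))$. On $x_1=0$ we have $\Lambda\phi^0=0$ and $\partial_1^2\phi^0=q'$. We take $q$ so small that $|\Lambda\phi^0|$ and $|\partial_1^2\phi^0|$ are less than $\varepsilon/2$ everywhere.

Write $a_\phi=\partial_1^2\phi(0,\cdot)$. Let $\mathcal X$ be the set of all $\phi\in C_c^\infty((-1,1)\times(0,1))$, even in $x_1$, such that

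$$|\Lambda\phi|<\varepsilon,\qquad\partial_1^2\phi>-1,\qquad\Lambda\phi(0,\cdot)=0,\qquad a_\phi<1+2\varepsilon.$$

This set contains zero, and $S=\sup_{\phi\in\mathcal X}\int_0^1a_\phi^2\,dt$ is finite.

Given $\phi\in\mathcal X$, let $O=\{t\in(0,1):-1+\varepsilon<a_\phi(t)<1+\varepsilon\}$. For large $N$ we have $|\Lambda\phi|<\varepsilon/2$ and $\partial_1^2\phi>-1+\varepsilon/2$ on $\{|x_1|<N^{-1/2}\}\times O$. Hence $\phi+\phi^0_{O,N}\in\mathcal X$. Since $q'$ has mean zero, the mixed term in the squared $L^2$ norm vanishes as $N\to\infty$, and we obtain

$$S\ge\int_0^1a_\phi^2\,dt+|O|\int_0^1(q')^2\,dt.$$

A nearly maximizing $\phi$ therefore has $|O|\le\varepsilon$.

For this $\phi$, let $s=|\{t\in(0,1):a_\phi(t)>-1+\varepsilon\}|$. The function $a_\phi=-\partial_t\phi(0,\cdot)$ has mean zero, so $0\le(1+2\varepsilon)s-(1-\varepsilon)(1-s)$. Thus $s\ge\frac{1-\varepsilon}{2+\varepsilon}>\frac12-\varepsilon$, and $|\{a_\phi\ge1+\varepsilon\}|=s-|O|>\frac12-2\varepsilon$. □

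**Lemma 5.3.** *Let $O\subset(0,1)$ be open, $E\subset O$ compact, $U\subset(0,1)$ an open interval with midpoint $\xi_0$, and $L,\varepsilon>0$. There exist a compact set $Z\subset O$ with $|Z|\le\varepsilon$ and a continuous density $\nu$ supported in $U\times Z$ with $[\nu]\le\varepsilon$, such that $v_\nu$ is continuous and*

*(i) $v_\nu\le L$ everywhere;*

*(ii) $v_\nu\le\varepsilon$ if $(x_1,x_2,t)\notin(-\varepsilon,\varepsilon)\times U\times O$;*

*(iii) $v_\nu\ge L/2$ if $(x_1,x_2)=(0,\xi_0)$, $|x_3|\le\frac14$ and $t\in E$.*

*Proof.* Take $q\in C_c(O)$ with $0\le q\le1$ and $q=1$ near $E$. Take $0\le\eta\in C_c((-1,1))$ with integral one. For small $r>0$ set

$$\eta_r(x_2)=\frac1r\eta\Big(\frac{x_2-\xi_0}r\Big),\qquad\nu^r(x_2,t)=\frac{3\pi L}{2|\log r|}\,\eta_r(x_2)\,q(t).$$

The product $g_s(x_1)(g_s*\eta_r)(x_2)$ is at most $\min\big((4\pi s)^{-1},Cr^{-1}s^{-1/2}\big)$. Hence (4.1) gives $\sup v_{\nu^r}\le\frac34L+o(1)$ as $r\to0$.

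At $(0,\xi_0)$ the same product is at least $(4\pi s)^{-1}e^{-r^2/4s}$. There is $s_0>0$ such that $q(t-s)\chi_s(x_3)\ge\frac9{10}$ for $s\le s_0$, $t\in E$ and $|x_3|\le\frac14$. So $v_{\nu^r}\ge\frac{27}{40}L-o(1)$ at the points in (iii). For small $r$, therefore, $v_{\nu^r}$ satisfies (i) and (iii) with a positive margin.

Let $\varpi\ge0$ be continuous and 1-periodic with mean one, with support of measure at most $\varepsilon$ in each period. We set

$$\nu(x_2,t)=\varpi(Nt)\,\nu^r(x_2,t),\qquad Z=\operatorname{supp}q\cap\operatorname{supp}\varpi(N\cdot).$$

Then $|Z|\le\varepsilon$ and $[\nu]\le C/|\log r|$ for all $N\in\mathbb N$. The points in (ii) stay at a positive distance from the support of $u_\nu$, uniformly in $N$ and in small $r$, so $v_\nu\le C[\nu]$ there. We fix $r$ so small that (ii) and $[\nu]\le\varepsilon$ hold.

For this $r$, the integrands of $v_{\nu^r}$ in (4.1) are bounded by $Cs^{-1/2}$ and supported in intervals of length one. They are equicontinuous in $s$ away from $s=0$, uniformly in $(x,t)$. Since $\varpi$ has mean one, it follows that $v_\nu\to v_{\nu^r}$ uniformly as $N\to\infty$. Thus (i) and (iii) hold for large $N$. Continuity of $v_\nu$ follows from dominated convergence. □

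*Proof of Theorem 5.1.* For $k\ge0$ let $\varepsilon_k=4^{-k-2}$ and $U_k=(2^{-2k-2},2^{-2k-1})$. Choose $0\le\vartheta_k\in C_c^\infty((0,1))$ equal to one on $U_0,\dots,U_k$ and to zero on $U_j$ for $j>k$.

We construct functions $\psi_k\in C_c^\infty((-1,1)^2)$, even in $x_1$, and decreasing nonempty open sets $O_k\subset(0,1)$ such that

$$2+\partial_1^2\psi_k\ge0\ \text{ everywhere},\qquad2+\partial_1^2\psi_k(0,t)>2^k\ \text{ for }t\in O_k.\tag{5.2}$$

We start with $\psi_0=0$ and $O_0=(0,1)$, and we write $\Psi_k=x_1^2+\psi_k(x_1,t)-\psi_k(0,t)$.

*Step 1: a source of level $2^k$.* Given $\psi_k$ and $O_k$, choose a compact set $E_k$ and an open set $O$ with $E_k\subset O\Subset O_k$ and $|E_k|\ge(1-\varepsilon_k)|O_k|$. Choose $0<\varepsilon\le\varepsilon_k|O_k|$ such that $2+\partial_1^2\psi_k>2^k$ on $(-\varepsilon,\varepsilon)\times O$. Lemma 5.3 with $E=E_k$, $U=U_k$ and $L=2^k$ yields $Z_k$, $\nu_k$ and $v_k=v_{\nu_k}$.

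Integrating twice in $x_1$, we find that $\Psi_k\ge0$ everywhere and $\Psi_k\ge2^{k-1}x_1^2$ on $(-\varepsilon,\varepsilon)\times O$. By (i) and (ii) of Lemma 5.3,

$$\Psi_k\ge\tfrac12x_1^2(v_k-\varepsilon_k)\ \text{ everywhere},\qquad v_k\le\varepsilon_k\ \text{ if }x_2\notin U_k.\tag{5.3}$$

*Step 2: doubling the level while this source is switched off.* Choose an open set $F\Subset O\setminus Z_k$ with $|F|\ge(1-3\varepsilon_k)|O_k|$. Choose $0\le\gamma_k\in C_c^\infty(O\setminus Z_k)$, positive on $\bar F$ and so small that $\|\vartheta_k(x_2)\gamma_k(t)\|_{C^k(\mathbb R^2)}\le2^{-k}$. Let $\phi$ be given by Lemma 5.2 for $\varepsilon_k$, and set

$$\psi_{k+1}=\psi_k+2^k\phi_{F,N},\qquad O_{k+1}=\{t:\partial_1^2\phi_{F,N}(0,t)>1\}\subset F.$$

We take $N$ so large that $N^{-1/2}<\varepsilon$, that $|O_{k+1}|\ge(\frac12-2\varepsilon_k)|F|$, and that

$$2|\psi_{k+1}-\psi_k|(x_1,t)\le\gamma_k(t)\quad\text{for all }(x_1,t).\tag{5.4}$$

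The perturbation is supported where $2+\partial_1^2\psi_k>2^k$, so (5.2) holds for $k+1$. Moreover, $|O_{k+1}|\ge\frac12(1-7\varepsilon_k)|O_k|$. Since $\sum_k7\varepsilon_k=\frac7{12}$, it follows that $|O_k|\ge\frac5{12}2^{-k}$, and hence

$$|E_k|\ge2^{-k-2}\quad\text{for all }k.\tag{5.5}$$

*Step 3: passage to the limit.* We define

$$\psi=\lim_k\psi_k,\qquad\nu=\sum_k\nu_k,\qquad\beta=\sum_k\vartheta_k(x_2)\gamma_k(t).$$

By (5.4) and $|\Lambda(\psi_{k+1}-\psi_k)|\le2^k\varepsilon_k$, both $\psi_k$ and $\Lambda\psi_k$ converge uniformly. Thus $\psi$ and $\Lambda\psi$ are continuous. Also $\sum_k[\nu_k]<\infty$, and $\beta$ is smooth and vanishes for $x_2\le0$. We have $\beta\nu=0$, because $\vartheta_k=0$ on $U_j$ for $j>k$, while $\gamma_k=0$ on $Z_j$ for $j\le k$.

With $\Psi=\lim_k\Psi_k$ and $B=3$, condition (4.3) reads $\Psi+\beta\ge\frac12x_1^2(v_\nu-1)$. If $x_2$ lies in no $U_k$, this holds because $\Psi+\beta\ge0$ and $v_\nu\le\sum_k\varepsilon_k<1$. If $x_2\in U_k$, then (5.4) and (5.3) give

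$$\Psi+\beta\ge\Psi_k+\sum_{j\ge k}\big(\gamma_j-|\Psi_{j+1}-\Psi_j|\big)\ge\Psi_k\ge\tfrac12x_1^2(v_k-\varepsilon_k)\ge\tfrac12x_1^2(v_\nu-1).$$

Proposition 4.2 now provides a target $y_d\in C(\bar\Omega_T)$ with $\bar y\ge v_k-C$, where $C$ is independent of $k$.

*Step 4: properties of the solution.* Each $v_k$ is continuous, so Lemma 5.3(iii) gives $\|\bar y(t)\|_\infty\ge2^{k-1}-C$ for $t\in E_k$. Together with (5.5), this proves (5.1). Integrating (5.1) over $L$ shows that $\bar y\notin L^1(I,L^\infty(\Omega))$.

For $p>2$, the space $W^{1,p}((-1,1)^2)$ embeds into $L^\infty((-1,1)^2)$. We use this directly if $n=2$, and on the slices with $|x_3|\le\frac14$ if $n=3$. It gives $\|\bar y(t)\|_{W^{1,p}(\Omega)}\ge\kappa_p(2^{k-1}-C)$ for $t\in E_k$, with $\kappa_p>0$. By (5.5), this norm is not integrable either. The statement on the mass follows from (5.1) and Theorem 3.1(iii) and (iv). □

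The failure persists for smooth targets and after discretization.

**Corollary 5.4.** *Let $y_d$ and $\bar y$ be as in Theorem 5.1. Every sequence converging to $\bar y$ in $L^2(\Omega_T)$ has norms tending to infinity in $L^1(I,L^\infty(\Omega))$. This applies to the optimal states of smooth targets converging uniformly to $y_d$. If $\Omega$ is convex, it also applies to the discrete optimal states of* [Casas, Clason, and Kunisch 2013, section 4].

*Proof.* Every subsequence has a further subsequence that converges in $L^2(\Omega)$ for almost every $t$. The first claim then follows from Fatou's lemma and the lower semicontinuity of $\|\cdot\|_\infty$ on $L^2(\Omega)$. Adding the variational inequalities for two targets shows that $y_d\mapsto\bar y$ is nonexpansive in $L^2(\Omega_T)$. The discrete optimal states converge in $L^2(\Omega_T)$ by Theorem 4.9 of the cited paper. □

### 5.2 SHARPNESS OF THE DINI CONDITION

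**Theorem 5.5.** *Let $n\in\{2,3\}$ and $y_0=0$, and let $\omega$ be a modulus with $\int_0^T\omega(r)r^{-1}dr=\infty$. For every $\Omega$, $T$ and $\alpha$ as in section 1 there exist constants $C,\kappa>0$, a bounded target with time modulus $C\omega$, and $t_*\in(0,T)$ such that*

$$|\{x\in\Omega:\bar y(x,t_*)>\kappa\ell_\omega(\theta)\}|\ge\theta\quad\text{for all sufficiently small }\theta>0.\tag{5.6}$$

*In particular, $\bar y\notin L^\infty(\Omega_T)$.*

Thus (3.1) is sharp for every such modulus. For constant $\omega$, this shows that the exponential integrability in Theorem 3.1 is of optimal order.

*Proof.* We use the normalization of section 4 and take $t_*=0$. Let

$$\omega_j=\omega(4^{-j}),\qquad W_k=\sum_{j=0}^k\omega_j,\qquad Q_k=\{(x_1,t):|x_1|<2^{-k},\ |t|<4^{-k}\}.$$

Choose $\phi\in C_c^\infty(Q_0)$, even in $x_1$ and equal to $\frac12x_1^2-t$ on $Q_1$. Choose $0\le q\in C_c^\infty((-1,-\frac14))$ with $q\ne0$. For a constant $\varepsilon>0$ to be fixed below, set

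$$\psi=\sum_{j\ge0}\omega_j4^{-j}\phi(2^jx_1,4^jt),\qquad\nu=\varepsilon\sum_{j\ge0}\omega_j\nu_j,\qquad\nu_j=2^j\,\mathbf 1_{\{|x_2|<2^{-j}\}}\,q(4^jt).$$

Since $\Lambda\phi=0$ on $Q_1$, the $j$th term of $\Lambda\psi$ vanishes outside $Q_j\setminus Q_{j+1}$. The $\nu_j$ have disjoint supports in time. Hence $\Lambda\psi$ is bounded and $[\nu]<\infty$. At most two terms contribute to a time increment of length $h$ of $\Lambda\psi$, or of $\nu$ measured in $L^1$. Each contributes at most $C\omega_j\min(1,4^jh)\le C\omega(h)$, by monotonicity and concavity of $\omega$. For $\psi$ itself, the same bounds carry the summable factor $4^{-j}$. This verifies the hypotheses of Proposition 4.2(ii).

It remains to check (4.3). On $Q_k\setminus Q_{k+1}$, the terms of $\partial_1^2\psi$ with $j<k$ equal $\omega_j$, the $k$th term is bounded, and the others vanish. So $\partial_1^2\psi\ge W_k-C$ on $Q_k\setminus\{0\}$. Integrating twice in $x_1$ for $t\ne0$ and using continuity, we get

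$$\psi(x_1,t)-\psi(0,t)\ge\tfrac12x_1^2(W_k-C)\quad\text{on }Q_k,\tag{5.7}$$

and likewise $\psi(x_1,t)-\psi(0,t)\ge-Cx_1^2$ everywhere.

By (4.1) and parabolic scaling,

$$v_{\nu_j}(x,t)\le\frac C{1+4^j(x_1^2+|t|)},\qquad v_{\nu_j}(x,0)\ge\kappa_0>0\ \text{ if }|x_1|,|x_2|\le2^{-j},\ |x_3|\le\tfrac14.\tag{5.8}$$

For $(x_1,t)\notin Q_{k+1}$, the first bound gives

$$v_\nu\le C\varepsilon\Big(W_k+\sum_{j>k}\omega_j4^{k-j}\Big)\le C\varepsilon W_k.$$

We fix $\varepsilon$ such that the right hand side is at most $W_k$ for all $k$. Comparison with (5.7) shows that (4.3) holds with $\beta=0$ and $B$ large.

Proposition 4.2 and the second bound in (5.8) give $\bar y(\cdot,0)\ge\varepsilon\kappa_0W_k-C$ on a set of measure at least $4^{-k}$. Since $W_k\to\infty$ and $\ell_\omega(4^{-k-1})\le CW_k$, we obtain (5.6). By concavity of $\omega$, undoing the normalization changes only the constants. Finally, $\bar y\in C(I,L^1(\Omega))$, so an essential bound on $\Omega_T$ would also bound $\bar y(t_*)$. □

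## 6 CONCLUSION

For bounded data in two and three dimensions, the optimal state of (P) lies in $L^2(I,H_0^1(\Omega))$, and the spatial exponent 2 cannot be raised even for continuous targets. The elliptic maximum principle is replaced by a sharp weak $L^1$ estimate in time. The loss comes from the coupling of space and time in the norm of $L^2(I,\mathcal M(\Omega))$: the state is controlled by the maximal function of the growth rate of the control mass, and this rate can have a singular part. Among concave moduli of continuity in time for the target, exactly those satisfying the Dini condition restore boundedness.
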